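# The Pseudo-NTK Is Well-Founded for Cross-Entropy, Even With More Classes Than Neurons

Claude

*Autonomous unpublished manuscript*

## Abstract

The pseudo-NTK (pNTK) replaces the $O\times O$ empirical neural tangent kernel (eNTK) of an $O$-class network by a scalar. It saves the most when $O$ is large, yet its known guarantees need the width $n$ to be much larger than $O$. For $O\gg n$, both the kernel matrices and their least-squares predictions can be far apart. We prove that the two kernels nevertheless give nearly the same classifier under cross-entropy. For any architecture with a Gaussian read-out of width $n\gg\log O$, and any data distribution, $T$ steps of SGD from zero logits give test probabilities within average squared Hellinger distance $\mathcal O(T\log O/P_{\rm eff})$. Here $P_{\rm eff}\ge n$ is an effective number of parameters. We also prove a matching lower bound.

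## 1 Introduction

Training a linearized neural network is a kernel method, whose kernel is the eNTK (Jacot et al., 2018; Lee et al., 2019). This gives a tractable model of a particular finite network, whether random or pretrained. With $N$ inputs and $O$ classes, however, its kernel matrix has $N^2O^2$ entries.

Mohamadi, Bae and Sutherland (2023) justified a common shortcut: keep only the tangent kernel of the normalized sum of the logits. They bound the error of this pNTK by $\mathcal O(n^{-1/2})$ for randomly initialized ReLU networks with $O$ fixed. Their explicit regression bound carries a factor $O/\sqrt n$, along with powers of $N$ and of an inverse smallest eigenvalue.

This says nothing about the cases where the shortcut is most needed. A language model or a face recognizer usually has many more classes than units in its last hidden layer, and there the matrix approximation does fail (Section 3). But such models are trained with cross-entropy. We therefore ask: *how many classes can the pNTK handle when it is used as a softmax classifier?*

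The answer depends on $O$ only through the information in the labels, which is at most $T\log O$ for $T$ examples. The two kernels predict alike while this is small compared to an effective number of parameters, and in the worst case they stop doing so at that scale. The guarantee allows an arbitrary pretrained backbone and needs no lower bound on any eigenvalue.

**Scope.** We compare two kernel methods, both started from zero logits. For the eNTK this is the linearization of the centered network $f_\theta-f_{\theta_0}$ (Chizat et al., 2019). We do not address how closely the nonlinear network follows its linearization.

## 2 Related Work

The closest work is that of Mohamadi et al. (2023). Wei et al. (2022) observe that a random read-out makes the expected eNTK scalar, and that expected kernel is our intermediate object. Engel et al. (2023) propose the trace of the eNTK as another scalar substitute.

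Montanari and Zhong (2022) compare finite- and infinite-width kernel regression once parameters outnumber samples by logarithmic factors, for two layers and one output. Plenk et al. (2026) establish the kernel regime for regularized or label-smoothed cross-entropy, with the number of classes fixed. We know of no earlier guarantee that the pNTK and eNTK predict alike when $O\gg n$.

The scale "examples times $\log O$" is familiar as the storage threshold of associative memories with random embeddings (Nichani et al., 2024; Barnfield et al., 2026; Giorlandino et al., 2026). Those works ask whether labels can be stored. We ask whether two learning procedures agree, on arbitrary data.

Several of our tools are borrowed. Lemma B.1 is the usual online-learning comparison, used for binary NTK classifiers by Ji and Telgarsky (2020). Lemma B.2 is a softmax version of the energy argument for the LMS filter (Hassibi et al., 1996). Lemma B.3 uses standard decoupling (Vershynin, 2018, Section 6.1). The $\ell_\infty$ geometry of the softmax loss also underlies the multiclass generalization bounds of Lei et al. (2019).

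## 3 Pseudo-NTK Classifiers

Write the network as $Wg(x)$. The backbone $g(x)\in\mathbb R^n$ is fixed and has parameter Jacobian $J(x)\in\mathbb R^{n\times P}$. The read-out $W$ has independent rows $w_1,\dots,w_O\sim\mathcal N(0,I_n/n)$. Put $u=O^{-1/2}\sum_c w_c$. The eNTK, the pNTK and the expected kernel are

$$
\begin{aligned}
\Theta(x,x')&=WJ(x)J(x')^\top W^\top+g(x)^\top g(x')\,I_O,\\
\hat\Theta(x,x')&=u^\top J(x)J(x')^\top u+g(x)^\top g(x'),\\
K(x,x')&=\tfrac1n\operatorname{tr}\big(J(x)J(x')^\top\big)+g(x)^\top g(x').
\end{aligned}
$$

We identify a scalar kernel with its product with $I_O$, and a label with its one-hot vector. SGD with kernel $G$ on the cross-entropy loss $\ell$ is

$$
f_1=0,\qquad f_{t+1}=f_t+\eta\,G(\cdot,x_t)\big(y_t-\operatorname{softmax}f_t(x_t)\big).\tag{1}
$$

Let $p_t$, $\hat p_t$ and $\bar p_t$ denote $\operatorname{softmax}f_t(x_t)$ for $G=\Theta$, $\hat\Theta$ and $K$. The examples are i.i.d., so these are predictions on a fresh draw.

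A useful example is an *embedding table* at zero. The input is one of $d$ tokens, and $g(x)$ is that token's own trainable vector in $\mathbb R^n$, currently $0$. Then $\Theta(x,x)=WW^\top$ has rank at most $n$, so every multiple of $I_O$ has relative Frobenius error at least $\sqrt{1-n/O}$. Least squares inherits this failure. With one example, unit ridge and $O\gg n\gg1$, the pNTK fits about $y/2$. The eNTK fits about $0$, since the projection of $y$ on the range of $W$ has expected squared norm $n/O$.

The reason to expect better from cross-entropy is the following. If training moves the features of an input by $h$, each unrelated class picks up a spurious logit $w_c^\top h$, of variance $\|h\|^2/n$. Squared loss adds up $O$ such errors. The softmax averages them against a probability vector, and so pays for only one. The proof must also show that training does not amplify them.

## 4 Approximation Quality Under Cross-Entropy

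We compare predictions using $H^2(p,q)=\sum_c(\sqrt{p_c}-\sqrt{q_c})^2$. Total variation distance is at most $H$.

**A Note on Scales.** Fix $\kappa\ge\sup_x\big(4\|J(x)\|^2+\|g(x)\|^2\big)$ and a step size $\eta\le1/\kappa$. Unmarked matrix norms are operator norms. Define

$$
\Sigma=\tfrac1n\,\mathbb E_x\big[J(x)^\top J(x)\big],\qquad P_{\rm eff}=\frac{\kappa}{4\|\Sigma\|}.
$$

Then $P_{\rm eff}$ is at least $n$, and at least the effective rank $\operatorname{tr}\Sigma/\|\Sigma\|$. Writing $\|\cdot\|_K$ for the RKHS norm, we measure the information in the labels by

$$
R_T=\inf_{f^*}\Big\{\tfrac1\eta\|f^*\|_K^2+T\,\mathbb E\,\ell(f^*(x),y)\Big\}\le T\log O,
$$

where the inequality takes $f^*=0$. Our error parameter is

$$
\varepsilon=\frac{\eta\kappa R_T}{P_{\rm eff}}\le\frac{T\log O}{P_{\rm eff}}.\tag{2}
$$

### 4.1 Predictions Agree Until the Labels Fill the Parameters

**Theorem 4.1 (Informal).** *Let $n\gg\log O$. For any backbone and data distribution, outside an event of probability $e^{-\Omega(n)}$,*

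$$
\frac1T\sum_{t=1}^T\mathbb E\,H^2(p_t,\hat p_t)\le55\,\varepsilon .
$$

*The average losses of the two runs differ by $\mathcal O(\varepsilon+\sqrt\varepsilon\log O)$ in expectation.*

Appendix B gives the formal statement and proof. The initial loss is $\log O$, so on that scale the losses also agree whenever $\varepsilon\to0$.

**Remark 4.2.** The proof uses only the marginal laws of $W$ and $u$, so it also covers the single-logit kernel. Taking the data distribution to be empirical covers many passes over a training set, sampled with replacement. The guarantee then concerns the training points.

### 4.2 The Rate Cannot Be Improved

**Theorem 4.3 (Informal).** *Suppose $\|J(x)\|_F^2/n=\Omega(\kappa)$ at some input, and $\log O\le\eta\kappa T\ll\min(n,\sqrt O)$. Then for some data distribution,*

$$
\frac1T\sum_{t=1}^T\mathbb E\,H^2(p_t,\hat p_t)=\Omega\Big(\min\Big\{1,\frac{\eta\kappa T\log O}{n}\Big\}\Big).
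$$

*Every scalar kernel bounded by $\kappa$ obeys the same lower bound. For embedding tables trained $d/2$ times as long, the bound for the pNTK holds with $P_{\rm eff}=P=nd$ in place of $n$.*

Appendix C gives the formal statement and proof. Together, the theorems determine the worst-case error up to constants for *every* such backbone, in this range of $T$. At $\eta\kappa T\asymp\log O$, the shortest time in which a prediction can become confident, the critical width is $\log^2O$.

**Remark 4.4.** The hypothesis holds with high probability for the ReLU networks of Mohamadi et al. (2023) with at least two hidden layers, at fixed depth and on a fixed finite set of nonzero inputs. Activations have squared norm of order $n$, and the hidden-to-hidden matrices have bounded norm, so we may take $\kappa=\mathcal O(n)$. About half of the last hidden layer is active, so its weights alone contribute $\Omega(n)$ to $\|J(x)\|_F^2/n$.

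### 4.3 Softmax Regression Using pNTK vs. eNTK

The direct counterpart of kernel regression minimizes

$$
\sum_{i=1}^N\ell(f(x_i),y_i)+\frac1{2\eta}\|f\|_G^2.\tag{3}
$$

**Theorem 4.5 (Informal).** *For any dataset, width and $\eta>0$, the eNTK and pNTK solutions of (3) are within mean squared Hellinger distance $\mathcal O(\eta\kappa N\log O/P_{\rm eff})$ on the training inputs. For i.i.d. data the same holds at test inputs, up to an additional $\mathcal O(\eta^2\kappa^2)$.*

Appendix D gives the formal statement and proof.

## 5 Application: More Classes Than Neurons

Consider a backbone $h_0=x\in\mathbb R^d$, $h_l=\phi(U_lh_{l-1})$, $g=h_L$, with $\phi$ being 1-Lipschitz. Let $\beta_l=\prod_{j>l}\|U_j\|$. A parameter direction $V=(V_l)$ satisfies $\|J(x)V\|\le\sum_l\beta_l\|V_lh_{l-1}\|$. The Minkowski and Cauchy–Schwarz inequalities then give

$$
\|\Sigma\|\le\frac1n\sum_{l=1}^L\beta_l^2\,\big\|\mathbb E\,h_{l-1}h_{l-1}^\top\big\|.
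$$

For one hidden layer with $\|x\|^2=d$, take $\kappa=4d+\sup\|g\|^2$. Then $P_{\rm eff}\ge nd/\|\mathbb E\,xx^\top\|$, whatever the weights. For isotropic inputs this is the backbone's full parameter count.

Next consider a tanh network of fixed depth at fan-in initialization, with $n\ge d\ge2$ and $x$ uniform on the sphere of radius $\sqrt d$. With high probability each $h_l$ is odd and $\mathcal O(\sqrt{n/d})$-Lipschitz. The spherical Poincaré inequality gives $\|\mathbb E\,h_lh_l^\top\|=\mathcal O(n/d)$. We may take $\kappa\asymp n$, so again $P_{\rm eff}=\Omega(nd)$.

As a concrete task, let each class $c$ have one prototype $x_c$, drawn with equal probability, and use one hidden ReLU layer. Suppose that:

- $\|x_c\|^2=d$, and $|x_c^\top x_b|\le d/6$ for $b\ne c$;
- $\|\mathbb E\,xx^\top\|=\mathcal O(1)$;
- each prototype activates at least a third of the units.

Let $K_0$ be the first term of $K$, and set $f_c^*=6d^{-1}\log(OT)\,K_0(\cdot,x_c)$. Its margin is at least $\log(OT)$, so its loss is at most $1/T$. Also $\|f^*\|_K^2\le\|f^*\|_{K_0}^2\le36\,O\log^2(OT)/d$. Hence

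$$
\varepsilon=\mathcal O\Big(\frac{O\log^2(OT)}{nd}\Big).
$$

Random prototypes and weights satisfy the conditions with high probability when, for instance, $n=d$ and $O=n^{3/2}$. The two classifiers then agree for any polynomial training time. This is long enough to learn the task: for $\eta\asymp1/d$, the average loss vanishes once $T\gg O\log^2(OT)$ (Lemma B.1 and Appendix B.4).

## 6 Application: Pretrained Networks

Mohamadi et al. (2023) suggest that the sum of logits may suit trained networks better than a single logit. Under cross-entropy it has an exact property in its favor. The conservation law behind it is known (Kunin et al., 2021).

**Proposition 6.1.** *Pretrain the whole network on cross-entropy from an independent Gaussian read-out, using SGD with a fixed schedule, momentum and weight decay. Then $u_t=r_tu_0$ for a deterministic scalar $r_t$, and $u_0$ is independent of the trained backbone. Without weight decay on the read-out, $r_t=1$.*

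*Proof.* Write $W=W^\circ+O^{-1/2}\mathbf 1u^\top$. At initialization, $W^\circ$ and $u$ are independent. The softmax ignores a common shift of the logits, so the loss does not depend on $u$. Thus the updates of $W^\circ$ and of the backbone never involve $u$. Meanwhile $u$ follows the linear momentum recursion driven by weight decay alone. ∎

When $r_t=1$, the pNTK of a pretrained network, computed with its *trained* read-out, therefore has exactly the law of a pNTK with a fresh read-out. By Remark 4.2, Theorems 4.1 and 4.5 apply to it. This one scalar kernel predicts linearized fine-tuning with a new head, for any number of classes allowed by (2). With weight decay, its backbone term must first be divided by $r_t^2$, assuming $r_t\neq0$.

## 7 Discussion

Closeness of kernel matrices is a much stronger requirement than a softmax classifier needs. The pNTK can have relative matrix error near one and still reproduce the eNTK's probabilities.

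Three extensions remain open. One is to keep the initial logits $Wg(x)$, which would make our reference run depend on $W$. Another is to control the last iterate, since we only bound an average over time. Finally, for deep ReLU networks we obtain only $P_{\rm eff}\ge n$. This is sharp over all data distributions, but particular ones may allow much longer training.

## A Setting and Background

**Setting A.** The backbone, $W$, $u$ and $\kappa$ are as in Sections 3 and 4, with $O\ge2$ and $\eta\kappa\le1$. The examples are i.i.d. and independent of $(W,u)$.

Let $\mathcal E$ be the event that $\|u\|\le2$ and $\max_c\|w_c\|\le2$. An $a\times b$ standard Gaussian matrix has norm above $\sqrt a+\sqrt b+s$ with probability at most $e^{-s^2/2}$. A standard Gaussian vector in $\mathbb R^n$ has norm above $\sqrt n+s$ with at most the same probability. Hence

$$
\Pr(\mathcal E^c)\le(O+1)e^{-n/2}.
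$$

On $\mathcal E$, the diagonal entries of $\Theta(x,x)$ and $\hat\Theta(x,x)$ are at most $\kappa$. By positive semidefiniteness, so are the absolute values of all their entries. We always have $K(x,x)\le\kappa$.

For positive probability vectors $p,q$, define

$$
\mathsf D(p,q)=\langle p-q,\log p-\log q\rangle=\mathrm{KL}(p\|q)+\mathrm{KL}(q\|p),
$$

$$
\Lambda_q(\xi)=\log\sum_cq_ce^{\xi_c}-\langle q,\xi\rangle .
$$

The function $\Lambda_q$ is convex and nonnegative. We use four standard inequalities:

$$
\|p-q\|_1^2\le\mathsf D,\qquad4H^2\le\mathsf D,\qquad\langle p-q,\xi\rangle\le\mathsf D+\Lambda_q(\xi),\qquad\Lambda_q(\xi)\le\tfrac14\|\xi\|^2.\tag{4}
$$

The first is Pinsker's inequality. The second is the logarithmic–arithmetic mean inequality applied to $\sqrt{p_c},\sqrt{q_c}$. The third follows from the Gibbs variational principle. For the last, the second derivative of $s\mapsto\Lambda_q(s\xi)$ is a variance of the coordinates of $\xi$, and so is at most $(\max\xi-\min\xi)^2/4\le\|\xi\|^2/2$.

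## B Agreement of the Two Classifiers

### B.1 The Reference Run

We compare both runs with the run $\bar f_t$ that uses $K$, which does not depend on $(W,u)$. Write $\bar z_t=\bar f_t(x_t)$, $a_t=y_t-\bar p_t$ and $\bar\ell_t=\ell(\bar z_t,y_t)$.

**Lemma B.1.** *For every $f^*$ and $t$,*

$$
\|\bar f_t-f^*\|_K^2+\eta\sum_{j<t}\bar\ell_j\le\|f^*\|_K^2+2\eta\sum_{j<t}\ell(f^*(x_j),y_j).
$$

*In particular $\|\bar f_t\|_K^2\le2\eta(t-1)\log O$, and $\mathbb E\|\bar f_t\|_K^2\le4\eta R_T$ for $t\le T+1$.*

*Proof.* Step $j$ changes $\|\bar f_j-f^*\|_K^2$ by

$$
2\eta\langle a_j,\bar z_j-f^*(x_j)\rangle+\eta^2K(x_j,x_j)\|a_j\|^2 .
$$

By convexity, the inner product is at most $\ell(f^*(x_j),y_j)-\bar\ell_j$. By Pinsker's inequality, $\|a_j\|^2\le2(1-\langle y_j,\bar p_j\rangle)^2\le\bar\ell_j$. Now sum over $j$, using $\eta K(x_j,x_j)\le1$. The consequences follow from taking $f^*=0$, and from $\|\bar f_t\|^2\le2\|f^*\|^2+2\|\bar f_t-f^*\|^2$. ∎

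### B.2 Training Does Not Amplify Kernel Errors

Let $G(x,x')=\Phi(x)\Phi(x')^\top$ be any matrix-valued kernel, and put $\Phi_t=\Phi(x_t)$. In this subsection and in B.4, $z_t$ and $p_t$ are the logits and probabilities of its run. Set $\delta_t=p_t-\bar p_t$, $\mathsf D_t=\mathsf D(p_t,\bar p_t)$, and

$$
\xi_t=\eta\sum_{j<t}\big(G(x_t,x_j)-K(x_t,x_j)I_O\big)a_j,\qquad\Delta_t=-\eta\sum_{j<t}\Phi_j^\top\delta_j .
$$

Unrolling (1) gives

$$
z_t-\bar z_t=\xi_t+\Phi_t\Delta_t.\tag{5}
$$

**Lemma B.2.** *If all entries of each $G(x_t,x_t)$ are at most $1/\eta$ in absolute value, then*

$$
\sum_{t\le T}\mathsf D_t+\frac2\eta\|\Delta_{T+1}\|^2\le\sum_{t\le T}\Lambda_{\bar p_t}(4\xi_t).
$$

*Proof.* The coordinates of $\delta_t$ sum to zero, so $\mathsf D_t=\langle\delta_t,z_t-\bar z_t\rangle$. Also $\eta\,\delta_t^\top G(x_t,x_t)\delta_t\le\|\delta_t\|_1^2\le\mathsf D_t$. Using (5), and then (4) with $4\xi_t$,

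$$
\begin{aligned}
\|\Delta_{t+1}\|^2-\|\Delta_t\|^2
&=-2\eta\big(\mathsf D_t-\langle\delta_t,\xi_t\rangle\big)+\eta^2\delta_t^\top G(x_t,x_t)\delta_t\\
&\le-\eta\mathsf D_t+2\eta\langle\delta_t,\xi_t\rangle\\
&\le-\tfrac\eta2\mathsf D_t+\tfrac\eta2\Lambda_{\bar p_t}(4\xi_t).
\end{aligned}
$$

Summing over $t$ gives the claim. ∎

### B.3 Gaussian Read-Out Layers

The next lemma removes the dependence on $O$. It holds even when the errors have no finite exponential moment.

**Lemma B.3.** *Fix a probability vector $q$ and matrices $A_1,\dots,A_O\in\mathbb R^{n\times n}$. Let $v=n^{-2}\sum_b\|A_b\|_F^2$, and*

$$
\xi_c=\sum_bw_c^\top A_bw_b-\tfrac1n\operatorname{tr}A_c,\qquad\hat\xi_c=u^\top A_cu-\tfrac1n\operatorname{tr}A_c .
$$

*Then $\mathbb E\Lambda_q(\xi)\le9v$ and $\mathbb E\Lambda_q(\hat\xi)\le v/2$. Each coordinate of either vector has second moment at most $2v$.*

*Proof.* We have $\operatorname{Var}(u^\top Au)\le2\|A\|_F^2/n^2$, and $\mathbb E(w_c^\top Aw_b)^2=\|A\|_F^2/n^2$ for $b\ne c$. The terms of $\xi_c$ are uncorrelated, which gives the last claim. Moreover $\mathbb E\|\hat\xi\|^2\le2v$, so (4) gives the bound for $\hat\xi$.

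Split $\xi=\xi'+\xi''$, where $\xi'_c=w_c^\top A_cw_c-\operatorname{tr}A_c/n$. By (4), $\mathbb E\Lambda_q(2\xi')\le\mathbb E\|\xi'\|^2\le2v$.

For $\xi''$, let $S$ be a uniformly random subset of the classes, and put

$$
h_S=\sum_{b\notin S}A_bw_b,\qquad\zeta_c=8\cdot\mathbf 1_{c\in S}\;w_c^\top h_S .
$$

Then $2\xi''=\mathbb E_S\zeta$, so $\Lambda_q(2\xi'')\le\mathbb E_S\Lambda_q(\zeta)$. Condition on $S$ and $(w_b)_{b\notin S}$. Each $\zeta_c$ is then a centered Gaussian of variance at most $64\|h_S\|^2/n$. By Jensen's inequality for the logarithm, the conditional mean of $\Lambda_q(\zeta)$ is at most $32\|h_S\|^2/n$. Since $\mathbb E\|h_S\|^2/n=v/2$, we get $\mathbb E\Lambda_q(2\xi'')\le16v$.

Convexity now gives $\mathbb E\Lambda_q(\xi)\le(2v+16v)/2=9v$. ∎

### B.4 Proof of Theorem 4.1

**Theorem B.4.** *In Setting A, let $\mathcal L$ and $\hat{\mathcal L}$ be the averages of $\ell(f_t(x_t),y_t)$ over $t\le T$ for the eNTK and pNTK. For a universal constant $C$,*

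$$
\frac1T\sum_{t\le T}\mathbb E\big[\mathbf 1_{\mathcal E}H^2(p_t,\hat p_t)\big]\le55\varepsilon,\qquad\mathbb E\big[\mathbf 1_{\mathcal E}|\mathcal L-\hat{\mathcal L}|\big]\le C\big(\varepsilon+\sqrt\varepsilon\log O\big).
$$

*Proof.* **Probabilities.** Condition on the data. For $G=\Theta$ and $G=\hat\Theta$, the vector $\xi_t$ takes the two forms in Lemma B.3, with

$$
A_b=J(x_t)B_b^\top,\qquad B_b=\eta\sum_{j<t}a_{j,b}\,J(x_j).
$$

Call the corresponding variance parameter $v_t$. Since $x_t$ is independent of the $B_b$,

$$
\mathbb E_{x_t}v_t=\frac1n\sum_b\operatorname{tr}(B_b\Sigma B_b^\top)\le\frac{\|\Sigma\|}n\sum_b\|B_b\|_F^2\le\|\Sigma\|\,\|\bar f_t\|_K^2.\tag{6}
$$

The last step drops the nonnegative contribution of $g^\top g$ from $\|\bar f_t\|_K^2=\eta^2\sum_{i,j<t}\langle a_i,a_j\rangle K(x_i,x_j)$. Lemma B.1 now gives $\mathbb Ev_t\le4\eta\|\Sigma\|R_T=\varepsilon$.

Apply Lemma B.2 on $\mathcal E$, then Lemma B.3 to the matrices $4A_b$. This yields

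$$
\mathbb E\,\mathbf 1_{\mathcal E}\Big[\sum_t\mathsf D_t+\frac2\eta\|\Delta_{T+1}\|^2\Big]\le\begin{cases}144\,T\varepsilon,&G=\Theta,\\8\,T\varepsilon,&G=\hat\Theta.\end{cases}\tag{7}
$$

By (4), the mean squared Hellinger distances to the reference are at most $36\varepsilon$ and $2\varepsilon$. The triangle inequality gives the first claim, as $(6+\sqrt2)^2<55$.

**Losses.** It suffices to compare each run with the reference. We have

$$
\ell(z_t,y_t)-\bar\ell_t=\mathrm{KL}(\bar p_t\|p_t)-\langle a_t,\xi_t+\Phi_t\Delta_t\rangle .
$$

Let $\theta_t=\eta\sum_{j<t}\Phi_j^\top a_j$, so that $\Phi_t\theta_t=\bar z_t+\xi_t$. Telescoping $\langle\theta_t,\Delta_t\rangle$ gives

$$
\sum_t\langle a_t,\Phi_t\Delta_t\rangle=\frac{\langle\theta_{T+1},\Delta_{T+1}\rangle}\eta+\sum_t\Big[\langle\delta_t,\bar z_t+\xi_t\rangle+\eta\,a_t^\top G(x_t,x_t)\delta_t\Big].
$$

All terms but one have immediate bounds:

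- $\mathrm{KL}(\bar p_t\|p_t)\le\mathsf D_t$.
- $\mathbb E|\langle a_t,\xi_t\rangle|\le2\sqrt{2\varepsilon}$, because $\|a_t\|_1\le2$.
- $|\langle\delta_t,\xi_t\rangle|\le\mathsf D_t+\Lambda_{\bar p_t}(\xi_t)+\Lambda_{\bar p_t}(-\xi_t)$.
- $|\eta\,a_t^\top G(x_t,x_t)\delta_t|\le2\sqrt{\mathsf D_t}$ on $\mathcal E$.
- $\mathbb E\|\theta_{T+1}\|^2=\mathbb E\|\bar f_{T+1}\|_K^2\le2\eta T\log O$. By (7), the boundary term therefore contributes at most $12T\sqrt{\varepsilon\log O}$.

The remaining term is $\langle\delta_t,\bar z_t\rangle=\langle\delta_t,\log\bar p_t\rangle$. Drop the index $t$ and let $m_c=\max(p_c,\bar p_c)$. Both $\log(m_c/\bar p_c)$ and $|\delta_c|/m_c$ are at most $|\log p_c-\log\bar p_c|$. Hence

$$
|\langle\delta,\log\bar p\rangle|\le\mathsf D+\sum_c|\delta_c\log m_c|\le\mathsf D+\Big(\mathsf D\sum_cm_c\log^2m_c\Big)^{1/2}.
$$

Every probability vector satisfies $\sum_cq_c\log^2q_c\le4\log^2O+3$. To see this, split the sum at $q_c=O^{-2}$ and use $q\log^2q\le3\sqrt q$. Thus $\sum_cm_c\log^2m_c\le8\log^2O+6$. Averaging over $t$ and applying (7), Lemma B.3 and Jensen's inequality completes the proof. ∎

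## C The Lower Bound

**Theorem C.1.** *For each $\rho>0$ there is a constant $C_\rho$ with the following property. In Setting A, let $M$ be a multiple of $4$ with*

$$
\log O\le\eta\kappa M\le\min(n,\sqrt O)/C_\rho .
$$

*(a) Suppose $\|J(x)\|_F^2/n\ge\rho\kappa$ for some input $x$, and let $T=M$. Then some distribution with the single input $x$ has*

$$
\frac1T\sum_{t\le T}\mathbb E\big[\mathbf 1_{\mathcal E}H^2(p_t,\hat p_t)\big]\ge\frac1{C_\rho}\min\Big\{1,\frac{\eta\kappa T\log O}n\Big\}.
$$

*Here the pNTK may be replaced by any scalar kernel, possibly depending on $W$, whose value at $(x,x)$ lies in $[0,\kappa]$ on $\mathcal E$.*

*(b) For the embedding table with $d$ uniform tokens, take $\kappa=4$, $\rho=1/4$ and $T=dM/2$. For a suitable label distribution, the same bound holds for the pNTK with $n$ replaced by $P_{\rm eff}=nd$.*

*Proof.* Let $\tau=\eta\kappa M$. The symbols $\lesssim$ and $\gtrsim$ hide constants that depend on $\rho$ but not on $C_\rho$. Taking $C_\rho$ large makes $O$, $M$ and $n/\log O$ as large as we need.

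Set $s=\lceil8\tau/\log O\rceil$, so that $s\le9\tau/\log O\le\sqrt O$. Draw labels uniformly from a set $\mathcal S$ of $s$ classes. Let $\mathcal U$ be the other classes, so $|\mathcal U|\ge O/2$. Fix $m\in[M/8,M]$. Let $p$ and $q$ be the predictions of the eNTK and the scalar kernel after $m$ updates at $x$. We will show

$$
\mathbb E\big[\mathbf 1_{\mathcal E}H^2(p,q)\big]\gtrsim\min\{1,\tau\log O/n\}.\tag{8}
$$

**Scalar runs leave half their mass on $\mathcal U$.** Let $N_c$ count label $c$ among the $m$ examples. For $c\in\mathcal S$,

$$
\mathbb Ee^{\eta\kappa N_c}\le\exp\big(m(e^{\eta\kappa}-1)/s\big)\le e^{2\tau/s}\le O^{1/4}.
$$

So with probability at least $1/2$, we have $\sum_{c\in\mathcal S}e^{\eta\kappa N_c}\le2O^{3/4}$. Fix such labels from now on.

Consider any scalar run with kernel value in $[0,\kappa]$, through $m$ updates. The logit of $c\in\mathcal S$ is at most $\eta\kappa N_c$. The logits in $\mathcal U$ are all equal, and are at least $-\tau/|\mathcal U|\ge-1$. The mass on $\mathcal S$ is therefore at most $4eO^{-1/4}\le1/2$. This applies to the reference run. It also shows that, on $\mathcal E$, the vector $q$ takes a common value $q_*\ge1/(2O)$ on $\mathcal U$.

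**The kernel error is large.** Put $Q=J(x)J(x)^\top$ and $\alpha_t=\eta\sum_{j<t}a_j$. Then $v_t=\|\alpha_t\|^2\|Q\|_F^2/n^2$. Write $\alpha=\alpha_{m+1}$ and $v=v_{m+1}$.

The previous step gives $\sum_{c\in\mathcal S}\alpha_c\ge\eta m/2$, so

$$
\|\alpha\|^2\ge\frac{\eta^2m^2}{4s}\gtrsim\frac{\tau\log O}{\kappa^2}.
$$

For $t\le m+1$, Lemma B.1 gives $\rho\kappa\|\alpha_t\|^2\le\|\bar f_t\|_K^2\le2\tau\log O/\kappa$. Also $\|Q\|_F^2\ge(\operatorname{tr}Q)^2/n\ge n\rho^2\kappa^2$. Hence

$$
v\gtrsim\tau\log O/n,\qquad v_t\lesssim v\quad(t\le m+1).
$$

**Training does not cancel it.** Let $\mathcal E'=\mathcal E\cap\{\|W\|\le2+\sqrt{O/n}\}$, which fails with probability at most $(O+2)e^{-n/2}$. On $\mathcal E'$ we have $\|\Theta(x,x)\|\le\kappa\big(2+O/(2n)\big)$.

Let $r=\Phi(x)\Delta_{m+1}$ be the last term of (5) for the eNTK. Lemmas B.2 and B.3 give $\mathbb E\mathbf 1_{\mathcal E}\|\Delta_{m+1}\|^2\le72\eta\sum_{t\le m}v_t$. Therefore

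$$
\frac{\mathbb E\,\mathbf 1_{\mathcal E'}\|r\|^2}{Ov}\lesssim\frac{\tau}{\min(n,O)}\le\frac1{C_\rho}.\tag{9}
$$

**Many pairs of logits separate.** Choose at least $O/5$ disjoint pairs $(b,c)$ in $\mathcal U$. Both $\alpha$ and the reference logits are constant on $\mathcal U$. So by (5), the eNTK logits satisfy

$$
z_c-z_b=X+r_c-r_b,\qquad X=(w_c-w_b)^\top h,\qquad h=QW^\top\alpha .
$$

Since $\alpha_c=\alpha_b$, the Gaussian vectors $w_c-w_b$ and $h$ are independent. We have $\mathbb E\|h\|^2=nv$ and $\mathbb E\|h\|^4\le3(nv)^2$. Thus $\mathbb EX^2=2v$ and $\mathbb EX^4\le36v^2$, and the Paley–Zygmund inequality gives $\Pr(X^2\ge v)\ge1/36$.

Call a pair *separated* if $|z_c-z_b|\ge\sqrt v/2$. The fraction of pairs with $|r_c-r_b|>\sqrt v/2$ is at most $40\|r\|^2/(Ov)$. By (9), for large $C_\rho$, the fraction of separated pairs multiplied by $\mathbf 1_{\mathcal E'}$ has mean at least $1/40$. So with probability at least $1/80$, the event $\mathcal E'$ holds and at least $O/400$ pairs are separated.

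Order a separated pair so that $\sqrt{p_b}\le\omega\sqrt{p_c}$, where $\omega=e^{-\sqrt v/4}$. Then

$$
(1-\omega)\sqrt{q_*}\le|\sqrt{p_b}-\sqrt{q_*}|+|\sqrt{p_c}-\sqrt{q_*}|,
$$

so the pair contributes at least $(1-\omega)^2/(4O)$ to $H^2(p,q)$. Since $(1-\omega)^2\gtrsim\min(1,v)$, summing over the separated pairs proves (8).

**Conclusion.** For (a), at least half of the times $t\le M$ have $t-1\in[M/8,M]$, so (8) applies to them.

For (b), we have $\Sigma=I/(nd)$, and both kernels vanish between distinct tokens. The prediction at time $t$ is thus that of the single-input run after $m\sim\mathrm{Bin}(t-1,1/d)$ updates. For $t>T/2$, this count has mean in $[M/4,M/2]$. By Chebyshev's inequality it lies in $[M/8,M]$ with probability at least $1-32/M\ge1/2$. Applying (8), and enlarging $C_\rho$ if needed, finishes the proof. ∎

In (b), each token may use its own set $\mathcal S$. For large $d$, the bound therefore holds for distributions in which every class occurs.

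## D Softmax Regression

**Theorem D.1.** *Fix any dataset of size $N$ and any $\eta>0$. Define $\varepsilon_N=\eta\kappa R_N/P_{\rm eff}$ using the empirical distribution. The eNTK and pNTK minimizers of (3) have probabilities satisfying*

$$
\frac1N\sum_i\mathbb E\,H^2\big(p(x_i),\hat p(x_i)\big)\le7\varepsilon_N .
$$

*If $N+1$ examples are i.i.d. and independent of $(W,u)$, and the first $N$ are used for training, then*

$$
\mathbb E\big[\mathbf 1_{\mathcal E}H^2\big(p(x_{N+1}),\hat p(x_{N+1})\big)\big]\le14\,\mathbb E\varepsilon_{N+1}+8\eta^2\kappa^2 .
$$

*Proof.* The minimizer for kernel $G$ satisfies $f=\eta\sum_iG(\cdot,x_i)(y_i-p_i)$. Let $\bar f$ be the minimizer for $K$. Define $\xi_i$, $\delta_i$ and $\Delta$ as in Appendix B.2, with sums over the whole dataset. Then (5) still holds, and (4) gives

$$
\sum_i\mathsf D_i=\sum_i\langle\delta_i,\xi_i\rangle-\frac{\|\Delta\|^2}\eta\le\frac12\sum_i\big(\mathsf D_i+\Lambda_{\bar p_i}(2\xi_i)\big).
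$$

Hence $\sum_i\mathsf D_i\le\sum_i\Lambda_{\bar p_i}(2\xi_i)$.

Optimality of $\bar f$ implies $\|\bar f\|_K^2\le2\eta R_N$. The calculation (6), averaged over the dataset, then gives $N^{-1}\sum_iv_i\le\varepsilon_N/2$. By Lemma B.3 and (4), the mean squared Hellinger distances to the reference are at most $9\varepsilon_N/2$ and $\varepsilon_N/4$. The first claim follows from $(\sqrt{9/2}+1/2)^2<7$.

For the second claim, first train on all $N+1$ examples. By exchangeability, the expected $H^2$ at $x_{N+1}$ is at most $7\,\mathbb E\varepsilon_{N+1}$.

Now remove that example. The objective is $1/\eta$-strongly convex, and on $\mathcal E$ the gradient of the removed loss has norm at most $2\sqrt\kappa$. So the minimizer moves by at most $2\eta\sqrt\kappa$, and each logit moves by at most $2\eta\kappa$. For any two logit vectors $z,z'$, Pinsker's inequality gives $\mathsf D\le\sqrt{\mathsf D}\,\|z-z'\|_\infty$, and hence $H\le\|z-z'\|_\infty/2$. Each kernel's prediction therefore moves by at most $\eta\kappa$ in $H$. The triangle inequality and $(a+b)^2\le2a^2+2b^2$ give the result. ∎
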